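\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathsf N}
\newcommand{\Oo}{\mathsf O}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\begin{center}
{\Large\bf A short proof of neighbourhood recovery\\[3pt]
in additive functional graphical models}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Solea and Dette estimate the graph of a multivariate random function by a group lasso on spline transforms of estimated principal component scores. Their main theorem is an exponential bound for the probability of selecting a wrong neighbourhood. We give a short proof of this theorem. All randomness enters through one number, the largest error in a block of a sample covariance matrix. When this number is small, two inequalities for quadratic forms determine the support of every minimizer. No auxiliary estimator is constructed and no random matrix is inverted. The argument gives a finite sample bound with a larger exponent than the original one.
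\end{abstract}

\section{Introduction}\label{sec1}

Neighbourhood selection estimates an undirected graph by a sparse regression of each node on all the others \citep{MB}. \citet{VSW} extended the method to additive conditional means, and \citet{QGJ} studied Gaussian graphical models whose nodes are random functions. \citet{SD}, henceforth SD, brought these two directions together. They impose an additive model on the functional principal component scores, expand its components in B-splines and select edges by a group lasso. Their Theorem 4.1 bounds the probability of an error when the numbers of nodes, scores and splines grow with the sample size. (All references to SD are to the arXiv version.)

The proof in SD follows \citet{Bach} and \citet{LLZ,LLLZ} and passes through twelve auxiliary statements. It transfers the eigenvalue and irrepresentable conditions to sample matrices, squares the penalty, and compares an oracle estimator with a ridge estimator. It then checks an optimality condition by splitting it into seven terms, several of which are split again. Later recovery results for functional graphs, such as those of \citet{ZZWK}, \citet{WMP} and \citet{LYZ}, concern other models and estimators. We know of no other proof of the theorem of SD.

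In this paper we prove the theorem with three short lemmas and one deterministic proposition. The main observation is that the penalty norm of every minimizer is at most three times that of the target. On this ball the empirical gradient is uniformly close to the population gradient. Hence the estimator itself almost satisfies the optimality conditions of a \emph{population} problem, to which the assumptions apply directly. We therefore need no sample version of the assumptions, and no restricted problem as in the primal--dual witness method of \citet{W}. The regression errors need no separate treatment either.

The ingredients have precedents. The Schur complement argument that excludes false edges is that of \citet[Lemmas 6.1 and 6.2]{vdGB} for the noiseless lasso. Bounding the effect of an inexact design by the $\ell_1$-norm of the coefficients is the idea of \citet{RT}, and our bound on that norm is a form of the usual basic inequality \citep[Chapter 6]{BvdG}. \citet{RWRY} also keep a population matrix in the optimality conditions and treat the rest as a remainder. Like SD, we handle the estimated scores by perturbation bounds and the Lipschitz continuity of B-splines. Our contribution is the combination, which removes most steps of the original argument.

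Sections \ref{sec2} and \ref{sec3} recall the model and the estimator. Section \ref{sec4} states the results. It also explains how we read some hypotheses of SD that cannot hold as printed, and why one of their implicit constants has to be restricted. Section \ref{sec5} concludes, and the Appendix contains the complete proof.

\section{Additive functional graphical models}\label{sec2}

Let $X^1,\dots,X^p$ be centred random elements of $\mathcal L^2([0,1])$, whose joint law may depend on the sample size $n$. The covariance operator $K_j=E(X^j\otimes X^j)$ has eigenvalues $\mu^j_1>\mu^j_2>\dots>0$ and orthonormal eigenfunctions $\phi^j_r$. The standardized and the transformed scores are
\[
\zeta^j_r=(\mu^j_r)^{-1/2}\langle X^j,\phi^j_r\rangle,\qquad \xi^j_r=\Psi(\zeta^j_r),
\]
where $\Psi:\R\to[-1,1]$ is a fixed map with Lipschitz constant $L_\Psi$. The calculations of SD treat $\xi^j_r=\zeta^j_r\in[-1,1]$, which corresponds to $\Psi(x)=\max(-1,\min(x,1))$.

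We retain $m=m_n$ scores and write $\xi^j=(\xi^j_1,\dots,\xi^j_m)^\top$. The truncated additive model is
\begin{equation}\label{model}
E[\xi^i_q\mid \xi^j,\ j\ne i]=E\xi^i_q+\sum_{j\ne i}\sum_{r=1}^m f^{ij}_{qr}(\xi^j_r),\qquad q=1,\dots,m,
\end{equation}
with $Ef^{ij}_{qr}(\xi^j_r)=0$. The neighbourhood $\N^i_n$ of node $i$ consists of those $j\ne i$ for which some $f^{ij}_{qr}$ with $q,r\le m$ is nonzero. The edge set $\mathsf E_n$ contains $(i,j)$ if $j\in\N^i_n$ or $i\in\N^j_n$.

\section{Estimation}\label{sec3}

Let $X_1,\dots,X_n$ be independent copies of $(X^1,\dots,X^p)$. For samples of vectors $Y_u,Y'_u$, $u=1,\dots,n$, with means $\bar Y,\bar Y'$, put
\[
\|Y\|_n^2=\frac1n\sum_u\|Y_u\|^2,\qquad
\cov_n(Y,Y')=\frac1n\sum_u(Y_u-\bar Y)(Y'_u-\bar Y')^\top .
\]
Let $(\hat\mu^j_r,\hat\phi^j_r)$ be the ordered eigenpairs of $\hat K_j=n^{-1}\sum_uX^j_u\otimes X^j_u$. We adopt the sign convention $\langle\hat\phi^j_r,\phi^j_r\rangle\ge0$ of SD. (For odd $\Psi$ the selected graph does not depend on the signs, because the knots below are symmetric.) The estimated scores are
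\[
\hat\zeta^j_{ur}=(\hat\mu^j_r)^{-1/2}\langle X^j_u,\hat\phi^j_r\rangle,\qquad
\hat\xi^j_{ur}=\Psi(\hat\zeta^j_{ur}),
\]
with $\hat\zeta^j_{ur}=0$ if $\hat\mu^j_r=0$.

Let $h=(h_1,\dots,h_k)^\top$ be the normalized B-splines of fixed degree $\ell\ge1$ for the partition of $[-1,1]$ into $L+1$ equal intervals, so that $k=k_n=L+\ell+1$. We use the standard facts \citep[Chapters IX and X]{dB}
\begin{equation}\label{splines}
h_a\ge0,\qquad \sum_ah_a=1,\qquad |\mathrm{supp}\,h_a|\le\frac{2(\ell+1)^2}{k},\qquad \sum_a|h_a'|\le\ell k .
\end{equation}
The third holds because a support consists of at most $\ell+1$ intervals. For the fourth, $h_a'$ is a difference of two B-splines of degree $\ell-1$ with weights at most $\ell(L+1)/2$, and each of these occurs for at most two indices $a$.

SD regress $\hat\xi^i$ on the empirically centred vectors $h(\hat\xi^j_r)$, with one penalized group for each node $j$. The entries of such a centred vector sum to zero. Projecting a coefficient vector onto $\mathbf 1^\perp$ therefore preserves the fit, and it lowers the penalty unless the vector already lies in $\mathbf 1^\perp$. So all minimizers have their coefficient vectors in this subspace, and we use coordinates on it. Let the columns of $Q\in\R^{k\times(k-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, put $g=Q^\top h$, and define the column vectors
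\[
H^j=\big(g(\xi^j_r)\big)_{r\le m},\qquad \hat H^j_u=\big(g(\hat\xi^j_{ur})\big)_{r\le m}.
\]

Fix a node $i$. The block matrices $\Sigma,\Gamma,\hat\Sigma,\hat\Gamma$ are given, for $j,l\ne i$, by
\begin{align*}
\Sigma_{jl}&=\cov(H^j,H^l), & \Gamma_j&=\cov(H^j,\xi^i),\\
\hat\Sigma_{jl}&=\cov_n(\hat H^j,\hat H^l), & \hat\Gamma_j&=\cov_n(\hat H^j,\hat\xi^i).
\end{align*}
For $B=(B_j)_{j\ne i}$ with blocks $B_j\in\R^{m(k-1)\times m}$, let $\|B\|_1=\sum_j\|B_j\|_F$ and $\|B\|_\infty=\max_j\|B_j\|_F$. Inner products of matrices are Frobenius products. After expanding the square and dropping a constant, the criterion (3.9) of SD with tuning parameter $\lambda=\lambda_n>0$ becomes
\begin{equation}\label{crit}
\tfrac12\langle B,\hat\Sigma B\rangle-\langle\hat\Gamma,B\rangle+\lambda\|B\|_1 .
\end{equation}
For any minimizer $\hat B$ we set $\hat\N^i_n=\{j:\hat B_j\ne0\}$. The estimated edge set $\hat{\mathsf E}_n$ contains $(i,j)$ if $j\in\hat\N^i_n$ or $i\in\hat\N^j_n$.

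\section{Statistical guarantees}\label{sec4}

Write $\N=\N^i_n$ and $s=|\N|$, where $s\ge1$ as in SD. The constants below do not depend on $n$ or on the nodes, except that $C_{\min}$ is allowed to depend on $n$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

\begin{assumption}\label{a1}
There are $d_2,M>0$ and $\beta>1$ such that $\mu^j_r-\mu^j_{r+1}\ge d_2^{-1}r^{-1-\beta}$ and $E\exp(\|X^j\|^2/M)\le2$ for all $j,r$.
\end{assumption}

\begin{assumption}\label{a2}
For each $j$ the scores $\xi^j_1,\dots,\xi^j_m$ are independent and have densities bounded by $\bar p$.
\end{assumption}

\begin{assumption}\label{a3}
There are $A_0,d>0$ and vectors $\gamma^{ij}_{qr}\in\R^{k-1}$, for $j\in\N$ and $q,r\le m$, such that
\[
\var\big(f^{ij}_{qr}(\xi^j_r)-g(\xi^j_r)^\top\gamma^{ij}_{qr}\big)\le A_0^2k^{-2d}.
\]
\end{assumption}

For $j\in\N$ let $B^*_j$ be the matrix with $q$th column $(\gamma^{ij}_{qr})_{r\le m}$, and let $B^*_j=0$ otherwise. Put
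\[
S=\|B^*\|_1,\qquad b=\min_{j\in\N}\|B^*_j\|_F .
\]
In the notation of SD, $s=n^i$, $S=\sum_{j\in\N}\|B^{*ij}_{m_nk_n}\|_F$ and $b=b^{*i}_n$.

\begin{assumption}\label{a4}
There are $C_{\min}>0$ and $\eta\in(0,1]$ such that
\[
\Lambda_{\min}(\Sigma_{\N\N})\ge C_{\min},\qquad
\|\Sigma_{j\N}\Sigma_{\N\N}^{-1}\|_{\rm op}\le\frac{1-\eta}{\sqrt s}\quad\text{for } j\notin\N\cup\{i\}.
\]
\end{assumption}

\begin{assumption}\label{a5}
We have $k\to\infty$, $m\asymp n^\alpha$ for some $\alpha\ge0$, and $S\le\theta$ for some $\theta>0$.
\end{assumption}

These conditions are contained in those under which SD work. Assumption \ref{a1} follows from their Assumption 4.1(i) and their bounded scores, which make $\|X^j\|$ bounded. Assumption \ref{a2} follows from the independence required in their Section 2 and from their Assumption 4.3, since a joint density between $c$ and $C$ on $[-1,1]^m$ has marginals at most $C/(2c)$. Assumption \ref{a3} follows from their Assumption 4.2, since functions in a fixed H\"older ball of order $d\le\ell+1$ are uniformly within $A_0k^{-d}$ of a spline \citep[Chapter XII]{dB}. SD introduce $B^*$ through a formal B-spline series, and their proof takes it to be the coefficient matrix of these approximants, as we do. Assumption \ref{a4} consists of their Assumptions 4.7 and 4.8, with the Frobenius norm weakened to the operator norm. Assumption \ref{a5} is part of their Section 3 and Assumptions 4.1(ii) and 4.6. Their Assumptions 4.1(iii), 4.4 and 4.5 are not needed.

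\begin{theorem}[Solea and Dette]\label{main}
Suppose that Assumptions \ref{a1}--\ref{a5} hold and that
\begin{equation}\label{range}
\frac{s\,m^{3/2}}{k^dS}\ \lesssim\ \lambda\ \le\ \frac{C_{\min}}2\,s^{-3/2}\,b^3S^{-2}.
\end{equation}
Then there is a constant $C_1>0$ such that
\begin{equation}\label{bound}
P(\hat\N^i_n\ne\N^i_n)\lesssim
\exp\Big(-C_1\frac{n^{1-\alpha(2+3\beta)}(\lambda S)^2}{s\,m^2k^4}+2\log(pmk)\Big).
\end{equation}
\end{theorem}

We obtain this from the following finite sample bound, in which $A_1=A_0(\ell+1)\sqrt{2\bar p}$.

\begin{theorem}\label{finite}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that
\begin{equation}\label{range2}
\frac{4A_1}{\eta}\,\frac{s\,m^{3/2}}{k^{d+1/2}}\le\lambda\le\frac{C_{\min}\,b}{2\sqrt s}.
\end{equation}
Then every minimizer of \eqref{crit} has support $\N$, except on an event of probability at most
\begin{equation}\label{bound2}
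6p^2\exp\Big(-c\,\frac{n\eta^2\lambda^2}{(1+S)^2k^2m^{4+2\beta}}\Big),
\end{equation}
where $c>0$ depends only on $\ell$, $L_\Psi$, $d_2$ and $M$.
\end{theorem}

\begin{corollary}\label{cor}
If the hypotheses of Theorem \ref{finite} hold at every node, then $P(\hat{\mathsf E}_n\ne\mathsf E_n)$ is at most \eqref{bound2}, with $S$ replaced by its maximum over the nodes. If those of Theorem \ref{main} hold at every node, then \eqref{bound} holds for $P(\hat{\mathsf E}_n\ne\mathsf E_n)$, with $s$ replaced by $p$ and $S$ by its minimum over the nodes.
\end{corollary}

The second statement is Corollary 4.1 of SD.

\begin{remark}\label{rem}
(a) Three hypotheses of SD cannot hold as printed. A centred score with variance one and values in $[-1,1]$ has no density, which is why we distinguish $\zeta$ from $\xi$. The covariance matrix of all $k$ B-splines is singular, which is why we work on $\mathbf 1^\perp$. Even there $C_{\min}\le1/(k-1)$, because the covariance matrix of $g(\xi^j_r)$ has trace at most one. This is why $C_{\min}$ may depend on $n$. The proof exploits none of these inconsistencies, and the constants in \eqref{bound} and \eqref{bound2} do not involve $C_{\min}$. It reads the same for the printed choices $\xi=\zeta$, $Q=I_k$ and constant $C_{\min}$.

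(b) SD write both inequalities in \eqref{range} with $\lesssim$. On the left we allow any constant. On the right their proof uses the factor $c_2C_{\min}/2$, where $c_2$ is introduced as a number in $(0,1/2)$, so \eqref{range} covers their range. The next example shows that an arbitrary factor would make the statement false, and also that our hypotheses can be met.
\end{remark}

\begin{example}
Take $p=2$, $m=\ell=1$, $k\asymp n^{1/7}$ and $\mu^j_r=r^{-2}$. Let the scores $\xi^j_r=\zeta^j_r/\sqrt3$ be uniform on $[-1,1]$ and independent, except that $(\xi^1_1,\xi^2_1)$ has density $(1+k^{-1/2}xy)/4$. For $i=1$ the regression function $k^{-1/2}y/3$ is a spline. Its coefficients give $s=1$, $b=S\asymp1$ and $\Gamma=\Sigma B^*$, and we may take $d=3/2$ and $\eta=1$. From
\[
E(v^\top h(\xi^2_1))^2=\frac1{3(k-1)}\sum_{a<k}(v_a^2+v_av_{a+1}+v_{a+1}^2)
\]
and $\var(v^\top h)=\min_{z\in\R}E((v-z\mathbf 1)^\top h)^2$, the eigenvalues of $\Sigma$ lie between $C_{\min}=1/(6k)$ and $2/k$. Thus Theorem \ref{main} applies with $\lambda=C_{\min}b/2$ and gives consistency.

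Now take $\lambda=18C_{\min}b=3b/k$. Since $\|\Gamma\|_\infty\le2b/k$, Lemma \ref{conc} below gives $\|\hat\Gamma\|_\infty<\lambda$ with probability tending to one. In that case $\hat B=0$ and the edge is missed, although the right-hand side of \eqref{bound} tends to zero.
\end{example}

\section{Conclusions}\label{sec5}

Neighbourhood recovery in the additive functional graphical model follows from one concentration bound for covariance blocks and a deterministic property of the group lasso. Under Assumption \ref{a5}, the resulting exponent exceeds that of SD by a factor of order at least $sk^2m^\beta$. We make no claim that it is optimal. As in SD, the curves are fully observed and the target is the truncated graph. For another observation scheme, only the bound of Lemma \ref{conc} would have to be replaced.

\section{Appendix: Proofs}

\subsection{Auxiliary results}

Besides \eqref{splines}, we use two classical results.

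\medskip\noindent
\emph{Perturbation of eigenpairs} \citep[Lemmas 4.2 and 4.3]{Bosq}. Let $(\mu,\phi)$ and $(\hat\mu,\hat\phi)$ be the $r$th eigenpairs of covariance operators $K$ and $\hat K$, with $\langle\hat\phi,\phi\rangle\ge0$. If $\mu$ is simple and at distance at least $\Delta>0$ from the other eigenvalues of $K$, then
\begin{equation}\label{pert}
|\hat\mu-\mu|\le\|\hat K-K\|_{\rm op},\qquad
\|\hat\phi-\phi\|\le2\sqrt2\,\|\hat K-K\|_{\rm op}/\Delta .
\end{equation}

\noindent
\emph{Bernstein's inequality} (\citealp{PS}; \citealp[Theorem 2.5]{Bosq}). Let $Y_1,\dots,Y_n$ be i.i.d.\ centred elements of a separable Hilbert space with $E\|Y_1\|^a\le\frac12a!\,\sigma^2\tau^{a-2}$ for all integers $a\ge2$. Then $P(\|\bar Y\|>x)\le2\exp\{-nx^2/(2\sigma^2+2\tau x)\}$ for $x>0$.

If $Ee^{\|W\|/D}\le2$, then $E\|W-EW\|^a\le a!\,(2D)^a$. Taking $\sigma^2=8D^2$ and $\tau=2D$, we get for the mean of $n$ independent copies of $W$
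\begin{equation}\label{bern}
P(\|\bar W-EW\|>Dt)\le2e^{-nt^2/20},\qquad 0<t\le1 .
\end{equation}

The first lemma bounds the error of the estimated scores and holds for every sample. The second bounds the bias caused by the splines.

\begin{lemma}\label{scores}
Under Assumption \ref{a1}, for all $j$ and $r\le m$,
\[
\|\hat\zeta^j_r-\zeta^j_r\|_n\le5d_2m^{1+\beta}\|\hat K_j-K_j\|_{\rm op}.
\]
\end{lemma}

\begin{proof}
Drop the indices $j,r$. Put $\varepsilon=\|\hat K-K\|_{\rm op}$, $v=\hat\phi-\phi$ and $\Delta=d_2^{-1}m^{-1-\beta}$. Then \eqref{pert} applies and $\mu\ge\Delta$. By the definition of the scores,
\[
\hat\zeta_u-\zeta_u=\big(1-\sqrt{\hat\mu/\mu}\,\big)\hat\zeta_u+\mu^{-1/2}\langle X_u,v\rangle .
\]
Since $\|\hat\zeta\|_n\le1$, the first term has empirical norm at most $|1-\hat\mu/\mu|\le\varepsilon/\Delta$. Since $\hat Kv=\mu v+(\hat\mu-\mu)\hat\phi-(\hat K-K)\phi$, the second has squared empirical norm
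\[
\frac{\langle v,\hat Kv\rangle}{\mu}\le\|v\|^2+\frac{2\varepsilon\|v\|}{\mu}
\le(8+4\sqrt2)\frac{\varepsilon^2}{\Delta^2}\le\Big(\frac{4\varepsilon}{\Delta}\Big)^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{bias}
Under Assumptions \ref{a2} and \ref{a3}, $\|\Gamma-\Sigma B^*\|_\infty\le A_1s\,m^{3/2}k^{-d-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{model}, the $q$th column of $(\Gamma-\Sigma B^*)_j$ is $\cov(H^j,w_q)$, where
\[
w_q=\sum_{l\in\N}\sum_{r\le m}\big(f^{il}_{qr}(\xi^l_r)-g(\xi^l_r)^\top\gamma^{il}_{qr}\big)
\]
has standard deviation at most $A_0smk^{-d}$. For a unit vector $v=(v_r)_{r\le m}$, independence, Jensen's inequality with the weights $h_a$, and \eqref{splines} give
\[
\var(v^\top H^j)=\sum_r\var\big((Qv_r)^\top h(\xi^j_r)\big)
\le\sum_{r,a}(Qv_r)_a^2\,Eh_a(\xi^j_r)\le\frac{2\bar p(\ell+1)^2}{k}.
\]
By the Cauchy--Schwarz inequality, each of the $m$ columns has norm at most $A_1smk^{-d-1/2}$.
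\end{proof}

\subsection{Rates of convergence for the covariance blocks}

Stack regressors and responses into the vectors $Z^j=(H^j,\xi^j)$ and $\hat Z^j_u=(\hat H^j_u,\hat\xi^j_u)$, and define
\[
\delta=\max_{1\le j,l\le p}\big\|\cov_n(\hat Z^j,\hat Z^l)-\cov(Z^j,Z^l)\big\|_F .
\]
For every node $i$, each block of $\hat\Sigma-\Sigma$ and of $\hat\Gamma-\Gamma$ has Frobenius norm at most $\delta$.

\begin{lemma}\label{conc}
Under Assumption \ref{a1}, with $A_2=12+30\ell L_\Psi d_2M$,
\[
P(\delta>A_2km^{2+\beta}t)\le6p^2e^{-nt^2/20},\qquad 0<t\le1 .
\]
\end{lemma}

\begin{proof}
By \eqref{splines}, the map $x\mapsto(g(x),x)$ on $[-1,1]$ is bounded in norm by $\sqrt2$ and is $2\ell k$-Lipschitz. In particular, $Z^j$ and $\hat Z^j_u$ have norm at most $\sqrt{2m}$. Apply \eqref{bern} to
\[
W=X^j\otimes X^j,\quad Z^j,\quad Z^j(Z^l)^\top
\qquad\text{with}\qquad D=M,\quad 3\sqrt m,\quad 3m,
\]
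respectively, in the Hilbert--Schmidt, Euclidean and Frobenius norms. With probability at least $1-6p^2e^{-nt^2/20}$, all these $2p+p^2$ sample means are within $Dt$ of their expectations. On this event,
\[
\|\cov_n(Z^j,Z^l)-\cov(Z^j,Z^l)\|_F\le3mt+2\sqrt{2m}\cdot3\sqrt m\,t\le12mt ,
\]
and Lemma \ref{scores} gives $\|\hat Z^j-Z^j\|_n\le2\ell kL_\Psi\sqrt m\cdot5d_2m^{1+\beta}Mt$ for all $j$. As $\cov_n$ is bilinear and $\|\cov_n(Y,Y')\|_F\le\|Y\|_n\|Y'\|_n$, it follows that
\begin{align*}
\|\cov_n(\hat Z^j,\hat Z^l)-\cov_n(Z^j,Z^l)\|_F
&\le\sqrt{2m}\,\big(\|\hat Z^j-Z^j\|_n+\|\hat Z^l-Z^l\|_n\big)\\
&\le30\ell L_\Psi d_2M\,km^{2+\beta}t .
\end{align*}
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{finite}}

The difference between the negative gradients of the quadratic part of \eqref{crit} and of the population loss $\frac12\langle B-B^*,\Sigma(B-B^*)\rangle$ is
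\[
R(B)=(\hat\Gamma-\hat\Sigma B)-\Sigma(B^*-B).
\]
The following deterministic statement is proved in Section \ref{last}.

\begin{proposition}\label{det}
Suppose that Assumption \ref{a4} holds and that $\|R(B)\|_\infty\le\eta\lambda/2$ whenever $\|B\|_1\le3S$. Then every minimizer $\hat B$ of \eqref{crit} vanishes outside $\N$ and satisfies
\[
\|\hat B-B^*\|_F\le\frac{3\lambda\sqrt s}{2C_{\min}} .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{finite}]
Consider the event
\begin{equation}\label{event}
\delta\le\frac{\eta\lambda}{12(1+S)} .
\end{equation}
We have $R(B)=(\hat\Gamma-\Gamma)-(\hat\Sigma-\Sigma)B+(\Gamma-\Sigma B^*)$. On this event, Lemma \ref{bias} and the lower bound in \eqref{range2} therefore give
\[
\|R(B)\|_\infty\le\delta(1+3S)+\eta\lambda/4\le\eta\lambda/2\qquad\text{for }\|B\|_1\le3S .
\]
By Proposition \ref{det} and the upper bound in \eqref{range2}, every minimizer vanishes outside $\N$ and satisfies $\|\hat B-B^*\|_F\le3b/4<b$. Hence its support is exactly $\N$.

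It remains to apply Lemma \ref{conc} with $t=\eta\lambda/\{12A_2(1+S)km^{2+\beta}\}$. The diagonal entries of $\Sigma$ are at most one, so $C_{\min}\le1$, $\lambda\le S$ and $t\le1$. The probability that \eqref{event} fails is thus at most \eqref{bound2}, with $c=1/(2880A_2^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $b\le S$ and $s\ge1$, the upper bound in \eqref{range} implies the one in \eqref{range2}. Since $S\le\theta$, the lower bound in \eqref{range} gives $\lambda\gtrsim sm^{3/2}k^{-d}$. As $k\to\infty$, this implies the lower bound in \eqref{range2} for all large $n$. For these $n$, \eqref{bound} follows from \eqref{bound2}, because $S\le\theta$ and $m\asymp n^\alpha$ give
\begin{equation}\label{compare}
\frac{n\lambda^2}{(1+\theta)^2k^2m^{4+2\beta}}\ \gtrsim\
sk^2m^\beta\cdot\frac{n^{1-\alpha(2+3\beta)}(\lambda S)^2}{s\,m^2k^4}.
\end{equation}
The finitely many remaining $n$ are absorbed in the implicit constant of \eqref{bound}.
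\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The number $\delta$ does not depend on $i$. The event \eqref{event} for the node with the largest $S$ therefore gives correct recovery at all nodes at once. The second statement follows from the first as in the preceding proof, using \eqref{compare} and $s\le p$.
\end{proof}

\subsection{Proof of Proposition \ref{det}}\label{last}

Let $\hat B$ be a minimizer and put $G=\hat\Gamma-\hat\Sigma\hat B$. Optimality means that $G/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\hat B$, that is,
\begin{equation}\label{kkt}
\|G\|_\infty\le\lambda,\qquad\langle G_j,\hat B_j\rangle=\lambda\|\hat B_j\|_F\quad\text{for all }j .
\end{equation}

\noindent\textbf{Step 1: passing to the population matrix.}
The matrix $\hat\Sigma$ is nonnegative definite and $\hat\Sigma(\hat B-B^*)=R(B^*)-G$. Hence
\[
0\le\langle\hat B-B^*,R(B^*)-G\rangle\le\frac\lambda2(\|\hat B\|_1+S)-\lambda\|\hat B\|_1+\lambda S .
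\]
So $\|\hat B\|_1\le3S$, and the hypothesis on $R$ applies to $\hat B$. By \eqref{kkt}, the matrix $U=\Sigma(B^*-\hat B)=G-R(\hat B)$ satisfies
\begin{equation}\label{popkkt}
\|U_\N\|_F\le\Big(1+\frac\eta2\Big)\lambda\sqrt s,\qquad
\langle U_j,\hat B_j\rangle\ge\Big(1-\frac\eta2\Big)\lambda\|\hat B_j\|_F\quad\text{for all }j .
\end{equation}

\noindent\textbf{Step 2: the support.}
Let $\Oo$ be the set of nodes outside $\N\cup\{i\}$. The Schur complement $\Pi=\Sigma_{\Oo\Oo}-\Sigma_{\Oo\N}\Sigma_{\N\N}^{-1}\Sigma_{\N\Oo}$ is nonnegative definite because $\Sigma$ is. Since $B^*_\Oo=0$, the definition of $U$ gives $\Pi\hat B_\Oo=\Sigma_{\Oo\N}\Sigma_{\N\N}^{-1}U_\N-U_\Oo$. By Assumption \ref{a4} and \eqref{popkkt},
\begin{align*}
0\le\langle\hat B_\Oo,\Pi\hat B_\Oo\rangle
&=\sum_{j\in\Oo}\big\langle\hat B_j,\ \Sigma_{j\N}\Sigma_{\N\N}^{-1}U_\N-U_j\big\rangle\\
&\le\Big[(1-\eta)\Big(1+\frac\eta2\Big)-\Big(1-\frac\eta2\Big)\Big]\lambda\sum_{j\in\Oo}\|\hat B_j\|_F
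=-\frac{\eta^2\lambda}2\sum_{j\in\Oo}\|\hat B_j\|_F .
\end{align*}
Thus $\hat B_\Oo=0$. Consequently $B^*_\N-\hat B_\N=\Sigma_{\N\N}^{-1}U_\N$, and by \eqref{popkkt} this matrix has Frobenius norm at most $3\lambda\sqrt s/(2C_{\min})$. \qed

\end{document}
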